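\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}

\title{Mean-field Analysis of Curved Solutions\\ for Wide ReLU Networks with Several Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide two-layer ReLU network with one output, trained by noisy stochastic gradient descent (SGD) with weight decay, becomes piecewise linear as the noise vanishes. We show that this fails as soon as the network has two outputs. For univariate inputs and any number of outputs, we describe the vanishing-noise limits for every data set. They are piecewise linear if and only if all minimizers of the noiseless objective are. Otherwise they contain smooth arcs with a rational second derivative, selected by an explicit variational principle. On an open set of labels, the limit has no knot at all. For smooth targets sampled at random inputs and small weight decay, we find a sharp transition between connect-the-dots solutions and solutions that are curved on a positive fraction of the intervals, and we compute this fraction near the transition. Finally, with $d$ inputs and $K$ outputs, the neurons collapse onto subspaces of dimension at most $\min(K,d+1)$, and this dimension is attained on an open set of data sets.
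\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in many ways, and its predictions depend on which fit the training algorithm picks. For wide two-layer ReLU networks trained by noisy SGD with weight decay, the known answer is simple. Shevchenko, Kungurtsev and Mondelli \cite{SKM} proved that, for univariate regression and vanishing noise, the predictor is piecewise linear with at most three knots between consecutive inputs. Liang, Jacobs and Mont\'ufar \cite{LJM} extended piecewise linearity to every input dimension, and showed that the neurons align with finitely many directions. The infinitely wide network thus behaves like a finite one.

Both results concern a single output. In practice a hidden layer is usually shared by several outputs, and sharing is thought to make solutions simpler still \cite{SPLN,NSN}. This leads to the following questions:

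\begin{center}
\begin{minipage}{0.85\textwidth}
\emph{Is the solution found by noisy SGD still piecewise linear when the network has a second output? If not, what replaces the linear pieces, and how often does this happen?}
\end{minipage}
\end{center}

We work in the mean-field regime. A neuron has parameters $\theta=(a,w,b)$, with output weight $a\in\R^K$. A density $\rho$ of neurons implements $y_\rho(x)=\int a(w\cdot x+b)_+\rho(\theta)d\theta$, and training drives $\rho$ to the minimizer of the free energy
\begin{equation}\label{eq:F}
\cF(\rho)=\frac1{2M}\sum_{i=1}^M|y_\rho(x_i)-y_i|^2+\frac\lambda2\int|\theta|^2\rho(\theta)d\theta-\frac1\beta H(\rho).
\end{equation}
Here $H$ is the differential entropy and $\beta^{-1}$ is the noise level.

The analysis of \cite{SKM} shows where to look. It locates the knots through polynomials $1+x^2-(Ax+B)^2$, whose coefficients are determined by the training errors, and it relies on the fact that such a polynomial cannot vanish identically. With several outputs, $A$ and $B$ become vectors, and
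\begin{equation}\label{eq:poly}
1+x^2-|Ax+B|^2\equiv0\qquad\text{whenever $A$ and $B$ are orthonormal.}
\end{equation}
This requires three equations to hold, so it looks exceptional. We show that training enforces these equations on open sets of data, and that the noise then spreads the neurons over the whole interval.

\begin{informal}[Informal]
For univariate inputs and $\beta\to\infty$, the predictor has at most three knots between consecutive inputs. Away from the knots, its second derivative is a sum of at most two terms $(Ax+B)/Q(x)^2$, with $A,B$ orthonormal and $Q$ quadratic. With one output these terms are absent. With two or more outputs they occur on open sets of data, and on a positive fraction of the intervals for randomly sampled smooth targets whose second derivative turns slowly.
\end{informal}

The curvature survives as the noise vanishes. The limit is an exact minimizer of the noiseless objective, yet no network of finite width implements it. For instance, we give three data points for which the limit equals $(x\arctan x,\,x-\arctan x)$ between the first two, although two neurons achieve the same objective value. The threshold in the last claim is explicit. For the target $(\cos\omega x,\sin\omega x)$ with $\omega>\pi/2$, uniform inputs on $[-2,2]$ and small weight decay, the fraction of curved intervals tends to
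\begin{equation}\label{eq:omega}
\frac{4\,(3-\omega)_+^{5/2}}{135\sqrt\omega}.
\end{equation}

\textbf{Organization of the paper.} Section \ref{sec:rel} reviews earlier work and Section \ref{sec:pre} sets up the model. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:ex} works out the two examples above. Section \ref{sec:comp} compares our results with the closest ones, and Section \ref{sec:conc} lists what remains open. Auxiliary proofs are in Appendix \ref{app}.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between two vectors. We set $t_\pm=\max(\pm t,0)$. A vector measure $\mu$ has variation measure $|\mu|$ and total variation $\|\mu\|$. A knot is a point at which the derivative jumps, and piecewise linear functions have finitely many knots. The positive constants $c,C$ may change from line to line.

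\section{Related Work}\label{sec:rel}

The mean-field description of training is developed in \cite{MMN,CB}, and it is used in \cite{SKM,LJM} to obtain the results recalled above. A parallel line of work studies the minimizers of the noiseless objective, which is a convex problem over measures \cite{Bach,SESS,PE}. With one output and penalized biases, every minimizer uses finitely many neurons \cite{DB}. For univariate inputs, the minimum-norm interpolant is unique in the presence of a free skip connection \cite{BF}, and it can be non-unique without one \cite{KMP}.

For several outputs, \cite{SEPP} derive the convex dual and relate it to copositive programming. Minimizers of finite width always exist \cite{SEPP,SPLN}. For univariate inputs, unpenalized biases and a free skip connection, \cite{NSN} prove that the multi-output minimum-norm interpolant is almost always unique and simply connects the dots.

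\section{Preliminaries}\label{sec:pre}

\subsection{Mean-field Background}\label{sec:mf}

The data consist of $M\ge2$ distinct inputs $x_i\in\R^d$ and labels $y=(y_i)_i\in(\R^K)^M$. The weight decay $\lambda>0$ is held fixed as $\beta\to\infty$. Put $u=(w,b)$, $z=(x,1)$ and $z_i=(x_i,1)$, so that the ReLU neuron is $\sigma(x,\theta)=a(u\cdot z)_+$.

For an activation $\sigma^*$, consider the network $\hat y_N(x)=N^{-1}\sum_{n\le N}\sigma^*(x,\theta_n)$. A step of noisy SGD draws a sample $i$ and an output coordinate $\ell$ uniformly at random, and updates each neuron by
\begin{equation}\label{eq:sgd}
\theta\leftarrow(1-\lambda\varepsilon)\theta+\varepsilon K\big(y_i-\hat y_N(x_i)\big)_\ell\nabla_\theta\sigma^*_\ell(x_i,\theta)+\sqrt{2\varepsilon/\beta}\,\xi ,
\end{equation}
with independent standard Gaussian vectors $\xi$. This is scalar noisy SGD with input $(x,\ell)$, activation $\sqrt K\sigma^*_\ell$ and label $\sqrt K(y_i)_\ell$. Hence \cite[Theorems 3 and 4]{MMN} apply, and they give the following.

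Suppose that $\sigma^*(x,\cdot)$ is smooth and bounded, with bounded derivatives up to order four. Initialize the neurons independently from a sub-Gaussian density of finite entropy, and let $\beta\geq1$. Then the free energy \eqref{eq:F} with activation $\sigma^*$ has a unique minimizer $\rho^*$. For each $x$, the output after $\lfloor t/\varepsilon\rfloor$ steps satisfies, almost surely,
\begin{equation}\label{eq:mmn}
\lim_{t\to\infty}\lim_{N\to\infty,\,\varepsilon\to0}\hat y_N(x)=\int\sigma^*(x,\theta)\rho^*(\theta)d\theta .
\end{equation}
The inner limit is taken with $N/\log(N/\varepsilon)\to\infty$ and $\varepsilon\log(N/\varepsilon)\to0$.

For $r\in(\R^K)^M$, which plays the role of the rescaled training error, define
\[
g_r(u)=\sum_ir_i(u\cdot z_i)_+,\qquad e_r(u)=|u|^2-|g_r(u)|^2,\qquad D(r)=\lambda\langle r,y\rangle-\frac{M\lambda^2}2|r|^2,
\]
and let $\cC=\{r:e_r\ge0\}$. Write $Y(\rho)=(y_\rho(x_i))_i$. Completing the square gives, for every $r$,
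\begin{equation}\label{eq:id}
\cF(\rho)=D(r)+\frac1{2M}|Y(\rho)-y+M\lambda r|^2+\lambda\int\Phi_r\,\rho-\frac1\beta H(\rho),
\end{equation}
where
\[
\Phi_r(\theta)=\tfrac12|\theta|^2-\sum_ir_i\cdot\sigma(x_i,\theta)=\tfrac12|a-g_r(u)|^2+\tfrac12e_r(u).
\]

\subsection{Approximation of the ReLU Activation}

As in \cite{SKM,LJM}, we apply \eqref{eq:mmn} to a bounded smooth approximation of the neuron. We use a one-parameter version. Let $T_m(t)=m\tanh(t/m)$ act on each coordinate, and set
\[
\sigma_m(x,\theta)=T_m(a)\,\frac1m\log\big(1+e^{m\,T_m(u)\cdot z}\big),\qquad\text{so that}\qquad|\sigma_m(x,\theta)-\sigma(x,T_m\theta)|\le\frac{|\theta|}m .
\]
A superscript $m$ on $\cF$, $Y$ or $\Phi_r$ means that $\sigma$ is replaced by $\sigma_m$. The identity \eqref{eq:id} remains valid. Let $\rho_{\beta,m}$ be the minimizer of $\cF^m$, and let $y_{\beta,m}$ be its predictor.

For $d=1$ the approximation can be removed at fixed noise. We parameterize the unit circle by $u(\phi)=(\cos\phi,-\sin\phi)$, and regard functions on it as functions of $\phi$.

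\begin{lemma}[Gibbs minimizer for the exact ReLU]\label{lem:gibbs}
Let $d=1$. Then $\cF$ has a unique minimizer $\rho_\beta\propto\exp(-\beta\lambda\Phi_{r_\beta})$, where $r_\beta$ lies in the interior of the compact set $\cC$ and $Y(\rho_\beta)=y-M\lambda r_\beta$. With $g_\beta=g_{r_\beta}$ and $e_\beta=e_{r_\beta}$, its predictor is
\begin{equation}\label{eq:nu}
y_\beta(x)=\int g_\beta(u)(u\cdot z)_+\,d\nu_\beta,\qquad d\nu_\beta=\frac{d\phi}{q_\beta^2},\qquad q_\beta=e_\beta\cdot\Big(\frac{\beta\lambda}2\int_0^{2\pi}\frac{d\phi}{e_\beta}\Big)^{1/2}.
\end{equation}
Moreover, $y_{\beta,m}\to y_\beta$ pointwise as $m\to\infty$.
\end{lemma}

\subsection{The Noiseless Problem}

For an $\R^K$-valued measure $\mu$ on the unit sphere, let $f_\mu(x)=\int(u\cdot z)_+d\mu$ and $Y(\mu)=(f_\mu(x_i))_i$. Note that $\langle r,Y(\mu)\rangle=\int g_r\cdot d\mu$. By homogeneity, minimizing \eqref{eq:F} without the entropy amounts to solving
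\begin{equation}\label{eq:noiseless}
\min_\mu\ \frac1{2M}|Y(\mu)-y|^2+\lambda\|\mu\| .
\end{equation}
We call $(r,\nu)$ an \emph{optimal pair} if $r\in\cC$, $\nu$ is a finite non-negative measure carried by the unit vectors with $e_r=0$, and $Y(g_r\nu)=y-M\lambda r$. The next lemma is the duality of \cite{SEPP} in the form that we need.

\begin{lemma}[Optimality conditions]\label{lem:dual}
Optimal pairs exist, and they all have the same first component $r^*$. Write $g^*=g_{r^*}$, and let $\cN$ be the set of their second components. The minimizers of \eqref{eq:noiseless} are exactly the measures $g^*\nu$ with $\nu\in\cN$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app}.

\section{Main Results}\label{sec:main}

Except in Theorem \ref{thm:multi}, we take $d=1$ and $x_1<\dots<x_M$. Put $\phi_i=\arctan x_i$. For $|\phi|<\pi/2$, the neurons $u(\phi)$ and $u(\phi+\pi)$ have their knot at $\tan\phi$. The first is active to the right of the knot and the second to the left.

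The $2M$ points $\phi_i$, $\phi_i+\pi$ cut the circle into closed arcs of length less than $\pi$, which we call \emph{sectors}. Two antipodal sectors lie above each interval $[x_j,x_{j+1}]$. The two remaining sectors lie above both unbounded intervals. On one of them the neurons are active on all inputs, and on the other they are active on none. With $S=\sum_ir_iz_i^\top$, we have
\begin{equation}\label{eq:S}
g_r(u)-g_r(-u)=Su\ \text{ for all $u$},\qquad g_r(u)=Su\ \text{ on the all-active sector}.
\end{equation}
On each sector $g_r$ is linear and $e_r$ is a quadratic form. Evaluating this form at $\pm(1,-x)$ gives the polynomial in \eqref{eq:poly}.

\begin{definition}[Curved sectors]
A non-negative measure is \emph{spread} on a sector if the support of its restriction to the sector contains an interior point and at least one other point. A sector is \emph{curved} if some $\nu\in\cN$ is spread on it. An interval is curved if a sector above it is. We denote the union of the curved sectors by $W$.
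\end{definition}

Two atoms suffice for a measure to be spread, so the definition can be checked on networks of finite width. For a non-negative measure $\nu$ whose absolutely continuous part is $h\,d\phi$, put
\[
\cA(\nu)=\int_0^{2\pi}\sqrt{h}\,d\phi .
\]
A \emph{limit measure} $\nu_\infty$ is a weak accumulation point of $\nu_\beta$ as $\beta\to\infty$. We will see that limit measures exist, and that the locally uniform accumulation points of $y_\beta$ are the functions $f_{g^*\nu_\infty}$. We call these functions \emph{limit predictors}.

\begin{theorem}[Structure of the vanishing-noise limit]\label{thm:structure}
For every $K\ge1$, every $\lambda>0$ and every data set, there is a continuous function $q>0$ on $W$, equal to a quadratic form on each curved sector, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every limit measure belongs to $\cN$ and coincides with $q^{-2}d\phi$ on the closed set $W$. On any other sector, it is carried by one interior point or by the endpoints.
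\item Every limit measure maximizes $\cA$ over $\cN$. All maximizers have the same absolutely continuous part.
\item A limit predictor $f$ has at most three knots in each closed interval between consecutive inputs. Away from the knots, $f''$ is the sum of one term
\[
\frac{Ax+B}{Q(x)^2},\qquad A,B\in\R^K\text{ orthonormal},\quad\deg Q\le2,\quad Q>0\text{ on the interval},
\]
for each curved sector above the interval. On a curved interval, this sum vanishes at most once.
\item If $W\neq\emptyset$, then $\rho_\beta$ converges weakly to the law of $(g^*(u),u)$. Here $u$ has density proportional to $\exp(-q(u)/\cA(\nu_\infty))$ on the cone generated by $W$, with $q$ extended $2$-homogeneously.
\end{enumerate}
In particular, a limit predictor is piecewise linear if and only if $f_\mu$ is piecewise linear for every minimizer $\mu$ of \eqref{eq:noiseless}.
\end{theorem}

For $K=1$ there are no orthonormal pairs, so $W$ is empty and we recover the theorem of \cite{SKM} for fixed $\lambda$. Part (iv) shows how much a single curved sector changes the picture. The curved sectors attract all but a vanishing fraction of the neurons, and no direction receives a positive fraction. The next result shows that this behavior is stable, and that the knots can disappear altogether.

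\begin{theorem}[An open set of labels without knots]\label{thm:open}
Let $K\ge2$, $M\ge3$ and $\lambda>0$, and take any inputs with $1+x_1x_M>0$. For all labels in a non-empty open subset of $(\R^K)^M$, the predictor $y_\beta$ converges to a function $f\in C^1(\R)$. On $[x_1,x_{M-1}]$, the second derivative of $f$ is continuous and nowhere zero.
\end{theorem}

We now turn to labels generated by a fixed target. We make the following assumption.
\begin{enumerate}[label=\textbf{A\arabic*.}]
\item The inputs are drawn independently from a continuous positive density $p$ on $[-L,L]$ and then sorted. The labels are $y_i=F(x_i)$, where $F\in C^3([-L,L];\R^K)$ and $F''$ never vanishes. The origin is an interior point of the convex hull of the tangent lines $\{(F'(t),F(t)-tF'(t)):|t|\le L\}\subset\R^{2K}$.
\end{enumerate}
The last condition lets the network produce the affine part of $F$ at no extra cost. Unless the tangent lines lie in a hyperplane, it holds after adding a suitable affine function to $F$. Define the \emph{turning speed} of the target by
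\[
v(x)=(1+x^2)\,\bigg|\frac d{dx}\frac{F''(x)}{|F''(x)|}\bigg| .
\]

\begin{theorem}[Sharp transition for smooth targets]\label{thm:random}
Assume \textbf{A1}, and let $M\to\infty$ with $0<\lambda\le M^{-14}$. Let $Z_M$ be the number of curved intervals $[x_j,x_{j+1}]$.
\begin{enumerate}[label=(\roman*)]
\item If $v>3$ on $[-L,L]$, then, with probability tending to one, every limit predictor is affine on each $[x_j,x_{j+1}]$.
\item If $v>3/2$ on $[-L,L]$, then, in probability,
\[
\frac{Z_M}M\longrightarrow\int_{-L}^L\Big(1-\frac{v(x)}3\Big)_+^2\,p(x)\,dx .
\]
\item If $v(x_0)\in(0,1)\cup(1,3)$ for some $x_0$, then there is $c>0$ such that $Z_M\ge cM$ with probability tending to one.
\end{enumerate}
\end{theorem}

The bound on $\lambda$ places us close to interpolation, and we have not optimized its exponent. For multivariate inputs, the number of outputs determines how far the neurons collapse. We call a function \emph{piecewise affine} if it is affine on each component of the complement of finitely many hyperplanes.

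\begin{theorem}[Dimension of the collapse]\label{thm:multi}
Let $d\ge1$, $\lambda>0$ and $k=\min(K,d+1)$. For every data set there is a function $m_0$ such that the following holds as $\beta\to\infty$ with $m\ge m_0(\beta)$.
\begin{enumerate}[label=(\roman*)]
\item The family $\rho_{\beta,m}$ is tight. Under any of its weak accumulation points, $u$ lies in a finite union of linear subspaces of dimension at most $k$.
\item Let $K\ge2$ and $M\ge d+1$. For all inputs and labels in a non-empty open subset of $(\R^d\times\R^K)^M$, under every accumulation point, $u$ has a density on a subspace of dimension exactly $k$. For these data, no pointwise limit of a sequence of predictors $y_{\beta,m}$ is piecewise affine.
\end{enumerate}
\end{theorem}

Combining \eqref{eq:mmn} with Lemma \ref{lem:gibbs} turns the univariate theorems into statements about the algorithm.

\begin{corollary}[Noisy SGD finds curved solutions]
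Let $d=1$, and run \eqref{eq:sgd} with activation $\sigma_m$ as in Section \ref{sec:mf}. For each $x$, almost surely,
\[
\lim_{m\to\infty}\lim_{t\to\infty}\lim_{N\to\infty,\,\varepsilon\to0}\hat y_N(x)=y_\beta(x).
\]
For the data of Theorem \ref{thm:open}, the further limit $\beta\to\infty$ exists, has no knot, and is affine on no subinterval of $[x_1,x_{M-1}]$.
\end{corollary}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Roadmap of the Argument}

On each sector, the quadratic form $q_\beta$ in \eqref{eq:nu} either stays bounded, which produces a smooth density, or diverges, which produces atoms. The main step, Lemma \ref{lem:key}, is an inequality that holds at every noise level and compares $\nu_\beta$ with all the noiseless minimizers at once. It decides between the two alternatives and gives Theorem \ref{thm:structure}.

After that, it suffices to exhibit spread minimizers. For Theorem \ref{thm:open}, we construct one optimal pair and show that it persists when the labels move. For Theorem \ref{thm:random}, we compare the angle between consecutive slope changes of the data with the angular length of the interval between them. The proof of Theorem \ref{thm:multi} is separate, and rests on a lower bound for the entropy of the neurons.

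\subsection{Proof of Theorem \ref{thm:structure}}

By \eqref{eq:nu}, we have $\int e_\beta\,d\nu_\beta=2/(\beta\lambda)$. Also, $\int|g_\beta|^2d\nu_\beta=\langle r_\beta,y-M\lambda r_\beta\rangle$ is bounded. Since $e_\beta+|g_\beta|^2=1$ on the circle, the masses $\|\nu_\beta\|$ are bounded as $\beta\to\infty$. By the same relations, every accumulation point of $(r_\beta,\nu_\beta)$ is an optimal pair. Hence $r_\beta\to r^*$, and limit measures exist and lie in $\cN$. The functions $y_\beta$ are equi-Lipschitz, so they converge locally uniformly to $f_{g^*\nu_\infty}$ along the corresponding subsequences.

\begin{lemma}[Comparison with the noiseless minimizers]\label{lem:key}
For every $\beta>0$ and every $\nu\in\cN$,
\[
\int q_\beta\,d\nu\le\int_0^{2\pi}\frac{d\phi}{q_\beta}=\cA(\nu_\beta).
\]
\end{lemma}

\begin{proof}
Put $Y^*=y-M\lambda r^*$ and $Y_\beta=y-M\lambda r_\beta$, so that $\langle r^*-r_\beta,Y^*-Y_\beta\rangle\le0$. Convexity of $|\cdot|^2$ gives
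\[
2g_\beta\cdot(g^*-g_\beta)\le|g^*|^2-|g_\beta|^2\le2g^*\cdot(g^*-g_\beta).
\]
The middle term is at most $e_\beta$ on the circle, and equals $e_\beta$ on the support of $\nu$. Therefore
\[
\int e_\beta\,d\nu\le2\langle r^*-r_\beta,Y^*\rangle\le2\langle r^*-r_\beta,Y_\beta\rangle=\int2g_\beta\cdot(g^*-g_\beta)\,d\nu_\beta\le\int e_\beta\,d\nu_\beta .
\]
Multiplying by the constant $q_\beta/e_\beta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Fix a subsequence along which $\nu_\beta\to\nu_\infty$. After a further extraction, every sector $V$ is of one of two types.

\emph{Bounded type: $q_\beta|_V$ converges to a quadratic form $q\ge0$.} Fatou's lemma gives $\int_Vq^{-2}d\phi<\infty$. As $q$ is Lipschitz, it has no zero on $V$. Hence $\nu_\beta|_V\to q^{-2}d\phi$.

\emph{Divergent type: $\max_Vq_\beta\to\infty$, and $q_\beta/\max_Vq_\beta$ converges on $V$ to a non-zero form $\bar q\ge0$.} A non-zero quadratic form has at most two zeros on $V$, counted with multiplicity, and an interior zero of $\bar q$ is double. Thus the zero set of $\bar q$ is a single interior point or a subset of the endpoints. Outside this set, $q_\beta\to\infty$ on $V$. Since $1/q_\beta$ is bounded in $L^2$, it follows that $\int_Vd\phi/q_\beta\to0$.

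The quantity $\cA(\nu_\beta)\le\sqrt{2\pi\|\nu_\beta\|}$ is bounded. By Lemma \ref{lem:key} and Fatou's lemma, the restriction of any $\nu\in\cN$ to a divergent sector is carried by the zeros of $\bar q$. Such a sector is therefore not curved. Conversely, $\nu_\infty$ is spread on every sector of bounded type. So the sectors of bounded type are exactly the curved ones. On $W$, the function $q$ is a uniform limit of continuous functions. We have obtained
\[
\nu_\infty=\mathbf 1_Wq^{-2}d\phi+\text{(finitely many atoms)},\qquad\cA(\nu_\beta)\to\int_W\frac{d\phi}q=\cA(\nu_\infty).
\]
Passing to the limit in Lemma \ref{lem:key} yields
\begin{equation}\label{eq:keylim}
\int_Wq\,d\nu\le\int_W\frac{d\phi}q\qquad\text{for all }\nu\in\cN .
\end{equation}
For $\nu=\nu_\infty$, the absolutely continuous part already gives equality. Hence $\nu_\infty$ has no atom in $W$.

Next, let $h$ be the density of the absolutely continuous part of some $\nu\in\cN$. It vanishes outside $W$, and \eqref{eq:keylim} gives
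\[
2\cA(\nu)+\int_W\Big(\sqrt{qh}-\frac1{\sqrt q}\Big)^2d\phi=\int_W\Big(qh+\frac1q\Big)d\phi\le2\cA(\nu_\infty).
\]
Thus $\nu_\infty$ maximizes $\cA$, and every maximizer has $h=q^{-2}$ on $W$. In particular, $q$ does not depend on the subsequence. This proves (i) and (ii).

For (iii), the bound on the knots follows by applying (i) to the two sectors above an interval. If $\mu$ has density $\psi$ near $\phi=\arctan x$ and near $\phi+\pi$, then
\begin{equation}\label{eq:second}
f_\mu''(x)=\big(\psi(\phi)+\psi(\phi+\pi)\big)\cos^3\phi .
\end{equation}
On a curved sector $e_{r^*}=0$, so $g^*(u)=Gu$ for an isometry $G:\R^2\to\R^K$. Substituting $u=\pm(1,-x)\cos\phi$, we find that the sector contributes $\pm G(1,-x)/q(1,-x)^2$ to \eqref{eq:second}. This has the stated form.

A single such term never vanishes. Two of them can cancel only where $g^*(u)+g^*(-u)=0$. If this linear relation held at two points of the sector, it would hold on the whole sector. Then \eqref{eq:S} would give $S=2G$, so $|g^*|=2$ on the all-active sector. This contradicts $r^*\in\cC$.

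For (iv), note that $\beta\lambda e_\beta/2=q_\beta/\cA(\nu_\beta)$. Under $\rho_\beta$, the vector $u$ therefore has density
\[
2\cA(\nu_\beta)^{-2}\exp\big(-q_\beta(u)/\cA(\nu_\beta)\big).
\]
This converges almost everywhere to the stated probability density, and hence in $L^1$ by Scheff\'e's lemma. Given $u$, the vector $a$ is Gaussian with mean $g_\beta(u)$ and covariance $(\beta\lambda)^{-1}I$. This proves (iv).

Finally, suppose that some minimizer is not piecewise linear. Its measure has infinite support, so it is spread on some sector. By (iii), no limit predictor is then piecewise linear. The converse holds because limit predictors come from minimizers.
\end{proof}

\subsection{Proof of Theorem \ref{thm:open}}

Put $W_0=[\phi_1,\phi_{M-1}]$. We first construct a vector $r^0$ for which $e_{r^0}$ vanishes exactly on $W_0$.

\begin{lemma}[A prescribed zero set]\label{lem:cert}
There is $r^0$ such that $|g_{r^0}|=1$ on $W_0$ and $|g_{r^0}|<1$ on the rest of the circle. The outer one-sided derivatives of $|g_{r^0}|$ at the two ends of $W_0$ are non-zero.
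\end{lemma}

\begin{proof}
Use the coordinate $t=\phi-\phi_1$, and let $t_1=\phi_{M-1}-\phi_1$ and $t_2=\phi_M-\phi_1$. The hypothesis on the inputs says that $0<t_1<t_2<\pi/2$. Fix orthonormal vectors $n_1,n_2\in\R^K$. Since $z_{M-1},z_M$ form a basis, we can choose $r^0_{M-1},r^0_M$ such that
\[
r^0_{M-1}(u\cdot z_{M-1})+r^0_M(u\cdot z_M)=n_1\cos t+n_2\sin t\qquad\text{for all }t .
\]
Set $r^0_1=(n_2-\delta n_1)/|z_1|$ with $\delta>0$ small, and let the other $r^0_i$ be zero. As $u\cdot z_1=-|z_1|\sin t$, the function $g=g_{r^0}$ is
\[
g(t)=\begin{cases}
(\cos t+\delta\sin t)\,n_1,&t_2-\pi\le t\le0,\\
n_1\cos t+n_2\sin t,&0\le t\le t_1,\\
g(t_1)\sin(t_2-t)/\sin(t_2-t_1),&t_1\le t\le t_2,\\
0,&t_2\le t\le\pi .
\end{cases}
\]
On these arcs all the claims hold as soon as $2\arctan\delta<t_2$.

On the remaining arc, \eqref{eq:S} gives $g(t+\pi)=g(t)-(\cos t+\delta\sin t)n_1$ for $t\in[0,t_2]$. By compactness, it suffices to check the strict inequality for $\delta=0$. For $t\le t_1$, the vector is $n_2\sin t$. For $t\ge t_1$, it is a convex combination of $-n_1\cos t$ and $g(t_1)-n_1\cos t$. Their squared norms are $\cos^2t<1$ and $1-\cos t\,(2\cos t_1-\cos t)<1$.
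\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
Let $\mathcal M=\{r:|g_r|=1\text{ on }W_0\}$. The vector $r_1$ and the values $g_j=g_r(\phi_j)$, $j\le M-1$, are linear coordinates for $r$, because $g_j$ involves only $r_{j+1},\dots,r_M$, with a positive coefficient on $r_{j+1}$. In these coordinates, $\mathcal M$ is defined by the equations
\[
|g_j|^2=1\quad(j\le M-1),\qquad g_j\cdot g_{j+1}=\cos(\phi_{j+1}-\phi_j)\quad(j\le M-2).
\]
Their gradients are independent, since $g_j$ and $g_{j+1}$ are linearly independent. So $\mathcal M$ is a manifold, and its tangent space at $r^0$ is $\{s:g_s\cdot g_{r^0}=0\text{ on }W_0\}$. On each sector, $g_r$ depends continuously on $r$ in the $C^1$ norm. By Lemma \ref{lem:cert}, every $r\in\mathcal M$ near $r^0$ therefore lies in $\cC$, and the zero set of $e_r$ on the circle is $W_0$.

Consider the smooth map
\[
\Psi:\mathcal M\times C(W_0)\to(\R^K)^M,\qquad\Psi(r,h)=M\lambda r+Y(g_rh\,d\phi).
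\]
Its differential at $(r^0,1)$ is onto. Indeed, let $s$ be orthogonal to its range. Varying $h$ shows that $g_s\cdot g_{r^0}=0$ on $W_0$, so $s$ is tangent to $\mathcal M$. Varying $r$ in the direction $s$ then gives $M\lambda|s|^2+\int_{W_0}|g_s|^2d\phi=0$, so $s=0$.

It follows that every $y$ near $\Psi(r^0,1)$ equals $\Psi(r,h)$ for some $r$ near $r^0$ and some $h>0$. For such labels, $(r,h\,d\phi)$ is an optimal pair. Hence $W=W_0$, and all measures in $\cN$ are carried by $W_0$. By Theorem \ref{thm:structure}(i), the only limit measure is $\mathbf 1_{W_0}q^{-2}d\phi$. By \eqref{eq:second}, the limit predictor has $f''=g^*q^{-2}\cos^3\phi$ on $[x_1,x_{M-1}]$ and $f''=0$ elsewhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

Let $V_j=[\phi_j,\phi_{j+1}]$ and $\Delta_j=\phi_{j+1}-\phi_j$. With probability tending to one, the inputs are $M^{-1/2}$-dense in $[-L,L]$ and $\Delta_{\min}=\min_j\Delta_j\ge M^{-2.1}$. We work on this event with $M$ large. All error terms are uniform in $j$.

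Let $B_j$ be the function on $[\phi_1,\phi_M]$ that is linear in $u$ on each sector and satisfies $B_j(\phi_i)=\delta_{ij}$. Let $s_j=(Y^*_{j+1}-Y^*_j)/(x_{j+1}-x_j)$ be the slopes of the fitted values $Y^*=y-M\lambda r^*$. We set
\[
c_j=\sqrt{1+x_j^2}\,(s_j-s_{j-1})\quad(2\le j\le M-1),\qquad\alpha_j=\angle(c_j,c_{j+1})\quad(2\le j\le M-2).
\]
The \emph{fold} $\bar\mu$ of a measure $\mu$ is obtained by identifying $\phi+\pi$ with $\phi$ and restricting to $[\phi_1,\phi_M]$. The change of slope between consecutive secants of a function is the integral of its second derivative against a hat function. In the variable $\phi$, this says that $Y(\mu)$ agrees with $Y^*$ up to the values of an affine function if and only if $\bar\mu$ is feasible for
\begin{equation}\label{eq:P}
\min_\eta\|\eta\|\qquad\text{subject to}\qquad\int B_j\,d\eta=c_j,\quad2\le j\le M-1 .
\end{equation}

\begin{lemma}[Angles between slope changes]\label{lem:angles}
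Let $\psi(\phi)=F''(\tan\phi)/\cos^3\phi$ and $\bar\Delta_j=\Delta_{j-1}+\Delta_j+\Delta_{j+1}$. The minimizers of \eqref{eq:noiseless} have bounded total variation, and
\[
s_j=F'(x_j)+o(1),\qquad|c_j|=\big(\tfrac12|\psi(\phi_j)|+o(1)\big)(\Delta_{j-1}+\Delta_j),\qquad\alpha_j=\big(\tfrac13v(x_j)+o(1)\big)\bar\Delta_j .
\]
\end{lemma}

\begin{proof}
On $[-L,L]$, the target equals $f_\mu$ for a fixed measure $\mu$, namely $\psi\,d\phi$ plus finitely many atoms that produce an affine function. Comparison with this measure bounds the total variation of the minimizers, and gives
\[
|Y^*-y|\le C\sqrt{M\lambda}=o(\Delta_{\min}^3).
\]
This yields the first estimate, and also $c_j=\int B_j\psi\,d\phi+o(\Delta_{\min}^2)$.

Put $\omega_j=\int B_j\,d\phi\sim(\Delta_{j-1}+\Delta_j)/2$. Up to a factor $1+O(\omega_j^2)$, the function $B_j$ is the ordinary hat function in $\phi$, whose barycenter is $\bar\phi_j=(\phi_{j-1}+\phi_j+\phi_{j+1})/3$. As $\psi\in C^1$, we get $c_j=\omega_j(\psi(\bar\phi_j)+o(\omega_j))$. It remains to note that $\bar\phi_{j+1}-\bar\phi_j=\bar\Delta_j/3$, and that $\psi/|\psi|$ has speed $v$ as a function of $\phi$.
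\end{proof}

\begin{lemma}[The affine part is free]\label{lem:fold}
The fold of every minimizer of \eqref{eq:noiseless} solves \eqref{eq:P}. If $\eta$ solves \eqref{eq:P} and $|\eta|$ is spread on $V_j$, then $[x_j,x_{j+1}]$ is curved.
\end{lemma}

\begin{proof}
Let $\eta$ solve \eqref{eq:P}. Add an affine function to $f_\eta$ to obtain a function $f$ with $f(x_i)=Y^*_i$ for all $i$. By Lemma \ref{lem:angles}, both $\|\eta\|$ and the slopes $s_j$ are bounded, so $f$ has a bounded Lipschitz constant. Let $\tau_t$ be the tangent line of $f$ at $t$, defined for almost every $t$. Its average over $t\in[x_i,x_{i+1}]$ has slope $s_i$ and intercept $Y_i^*-x_is_i+o(1)$. It is therefore within $o(1)$ of the tangent line of $F$ at $x_i$.

By \textbf{A1}, the origin is interior to the convex hull of finitely many tangent lines of $F$, and this property is stable under small perturbations. Hence $\int\tau_t\,d\zeta(t)=0$ for a probability measure $\zeta$ that is a mixture, with positive weights, of the uniform laws on several intervals $[x_i,x_{i+1}]$.

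Move the part of $\eta$ with $\tan\phi<t$ to the antipodal points. The resulting network has the same second derivative as $f$ and has zero tangent line at $t$, so it implements $f-\tau_t$. Averaging over $t\sim\zeta$ gives a measure $\mu$ with $f_\mu=f$. It consists of $\chi\eta$ and the antipodal copy of $(1-\chi)\eta$, where $\chi(\phi)=\zeta((-\infty,\tan\phi])$. In particular $\|\mu\|=\|\eta\|$.

Any $\mu'$ with $Y(\mu')=Y^*$ satisfies $\|\mu'\|\ge\|\bar\mu'\|\ge\|\eta\|$. So $\mu$ minimizes \eqref{eq:noiseless}, and the first claim follows. Since $\zeta$ is not carried by $[x_j,x_{j+1}]$, one of $\chi$ and $1-\chi$ is positive on all of $V_j$. If $|\eta|$ is spread on $V_j$, then $|\mu|\in\cN$ is spread on $V_j$ or on its antipode.
\end{proof}

We solve \eqref{eq:P} with certificates. Suppose that $g=\sum_{j=2}^{M-1}g_jB_j$ satisfies $|g|\le1$, and that a feasible $\eta$ satisfies $\eta=g|\eta|$. Every feasible $\eta'$ has $\|\eta'\|\ge\int g\cdot d\eta'=\|\eta\|$. So $\eta$ is optimal, and all solutions are carried by $\{|g|=1\}$. On $V_j$ we have $B_j^2+B_{j+1}^2+2B_jB_{j+1}\cos\Delta_j=|u|^2=1$. Consequently,
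\begin{equation}\label{eq:feas}
|g_j|\le1,\quad|g_{j+1}|\le1,\quad g_j\cdot g_{j+1}\le\cos\Delta_j\quad\Longrightarrow\quad|g|\le1\text{ on }V_j .
\end{equation}
If the third inequality is strict, then $|g|<1$ in the interior of $V_j$. This applies to $V_1$ and $V_{M-1}$, with $g_1=g_M=0$. The next lemma produces the curved intervals.

\begin{lemma}[Two slope changes at a small angle]\label{lem:two}
Suppose that $0<\alpha_j<\Delta_j$. There are unit vectors $g_j,g_{j+1}$ and a measure $\nu$ on $V_j$, spread on $V_j$, such that $g=g_jB_j+g_{j+1}B_{j+1}$ has norm one on $V_j$ and $\int B_ig\,d\nu=c_i$ for $i=j,j+1$. The angles $t_i=\angle(g_i,c_i)$ satisfy
\begin{equation}\label{eq:t}
t_j+t_{j+1}=\Delta_j-\alpha_j,\qquad|c_j|\sin t_j=|c_{j+1}|\sin t_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
By the intermediate value theorem, \eqref{eq:t} has a positive solution. In the plane spanned by $c_j$ and $c_{j+1}$, choose the unit vectors so that $g_j,c_j,c_{j+1},g_{j+1}$ have polar angles $0$, $t_j$, $t_j+\alpha_j$, $\Delta_j$. Then $|g|=1$ on $V_j$.

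Write $c_j=\Sigma_{00}g_j+\Sigma_{01}g_{j+1}$ and $c_{j+1}=\Sigma_{10}g_j+\Sigma_{11}g_{j+1}$. Because of the order of the four vectors, $\Sigma$ has positive entries and positive determinant. The second equation in \eqref{eq:t} says that $\Sigma$ is symmetric. Therefore
\begin{equation}\label{eq:chol}
\Sigma=\gamma\gamma^\top+\gamma'\gamma'^\top,\qquad\gamma=\frac{(\Sigma_{00},\Sigma_{01})}{\sqrt{\Sigma_{00}}},\qquad\gamma'=\Big(0,\sqrt{\det\Sigma/\Sigma_{00}}\Big).
\end{equation}
So $\Sigma$ is the second moment matrix of $(B_j,B_{j+1})$ under a measure $\nu$ with one interior atom and one atom at $\phi_{j+1}$. This measure has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
\emph{Parts (i) and (ii).} Since $v>3/2$, Lemma \ref{lem:angles} gives $\alpha_j>\bar\Delta_j/2$ for $2\le j\le M-2$. Call such an index \emph{long} if $\alpha_j<\Delta_j$. A long index has $\Delta_j>\Delta_{j-1}+\Delta_{j+1}$, so no two long indices are adjacent.

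For each long $j$, take the vectors $g_j,g_{j+1}$ and the measure $g\nu$ from Lemma \ref{lem:two}. At each remaining node $i\in\{2,\dots,M-1\}$, take $g_i=c_i/|c_i|$ and the atom $c_i\delta_{\phi_i}$. The sum $\eta$ of all these measures is feasible, and $\eta=g|\eta|$.

We check \eqref{eq:feas} when $j$ is not long. If neither neighbor of $j$ is long, then $\angle(g_j,g_{j+1})=\alpha_j\ge\Delta_j$. A long neighbor $l$ turns the vector at the shared node by at most $\Delta_l-\alpha_l<(\Delta_l-\Delta_j)/2$. So if at least one neighbor is long,
\[
\angle(g_j,g_{j+1})>\frac{\bar\Delta_j}2-\sum_{l=j\pm1,\ l\text{ long}}\frac{\Delta_l-\Delta_j}2\ge\Delta_j .
\]
Hence $g$ is a certificate. By Lemma \ref{lem:fold}, long intervals are curved. If $\alpha_j>\Delta_j$ or $j\in\{1,M-1\}$, then $|g|<1$ in the interior of $V_j$. By Lemma \ref{lem:fold}, every minimizer is then affine on $[x_j,x_{j+1}]$. When $v>3$ this holds for all $j$, which proves (i).

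In general, Theorem \ref{thm:structure}(iii) now gives
\[
\#\{j:\alpha_j<\Delta_j\}\le Z_M\le\#\{j:\alpha_j\le\Delta_j\}.
\]
Let $E_1,E_2,E_3$ be independent standard exponentials. Then $\mathbb P(E_2>s(E_1+E_2+E_3))=(1-s)_+^2$ for $s\ge0$, and this is continuous in $s$. Part (ii) follows from Lemma \ref{lem:angles} and the law of large numbers for spacings, Lemma \ref{lem:spacings}.

\emph{Part (iii).} Take an interval $I$ containing $x_0$ on which $v$ stays in a compact subset of $(0,1)\cup(1,3)$, and fix a small $\epsilon>0$. Consider the indices $4\le j\le M-4$ with $x_j\in I$ and $\Delta_{j\pm1},\Delta_{j\pm2}<\epsilon\Delta_j$. By Lemma \ref{lem:spacings}, there are at least $cM$ of them with probability tending to one. We show that each of them gives a curved interval.

For large $M$, Lemma \ref{lem:angles} shows that $\alpha_{j-1},\alpha_j,\alpha_{j+1}$ are all $(v/3+O(\epsilon))\Delta_j$, with $v=v(x_j)$. It also gives $|c_j|/|c_{j+1}|=1+O(\epsilon)$. So Lemma \ref{lem:two} applies, and $t_j,t_{j+1}=(1/2-v/6+O(\epsilon))\Delta_j$. By the triangle inequality for angles,
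\begin{equation}\label{eq:far}
\angle(g_j,c_{j-1})\ge|t_j-\alpha_{j-1}|\ge\big(\tfrac12|1-v|-O(\epsilon)\big)\Delta_j>2\epsilon\Delta_j .
\end{equation}

Now minimize $\|\eta\|$ over measures on $[\phi_1,\phi_{j-1}]$, keeping only the constraints $2,\dots,j-1$. By the Hahn--Banach theorem, this problem has a solution $\eta^-$ and a certificate $g=\sum_{i=2}^{j-1}g_iB_i$ on that arc. The non-zero vector $c_{j-1}=\int B_{j-1}g\,d|\eta^-|$ is a positive combination of values $g(\phi')$ with $\phi'\in(\phi_{j-2},\phi_{j-1}]$ and $|g(\phi')|=1$.

If such a point $\phi'$ is interior to $V_{j-2}$, then $|g|$ has a local maximum there. So on $V_{j-2}$,
\[
g(\phi)=g(\phi')\cos(\phi-\phi')+n\sin(\phi-\phi'),\qquad n\perp g(\phi'),\quad|n|\le1 .
\]
In all cases, $g_{j-1}\ne0$ and $\angle(g(\phi'),g_{j-1})\le\Delta_{j-2}$. It follows that $\angle(c_{j-1},g_{j-1})\le\Delta_{j-2}<\epsilon\Delta_j$. Together with \eqref{eq:far}, this gives $\angle(g_{j-1},g_j)>\Delta_{j-1}$. Hence \eqref{eq:feas} holds on $V_{j-1}$.

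The same argument on $[\phi_{j+2},\phi_M]$ gives a measure $\eta^+$, and shows that \eqref{eq:feas} holds on $V_{j+1}$. The three pieces of $g$ thus join into a certificate for the feasible measure $\eta^-+g\nu+\eta^+$. By Lemma \ref{lem:fold}, $[x_j,x_{j+1}]$ is curved.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}

Write $\Phi=\Phi_{r^*}\ge0$ and $\rho=\rho_{\beta,m}$. Since $T_m$ moves each coordinate towards zero,
\begin{equation}\label{eq:Phim}
\Phi^m_{r^*}(\theta)\ge\tfrac12|\theta-T_m\theta|^2+\Phi(T_m\theta)-C|\theta|/m .
\end{equation}
The trial densities below have compact support. We choose $m_0(\beta)\ge\beta$ so that $\cF^m$ and $\cF$ differ by at most $1/\beta$ on them whenever $m\ge m_0(\beta)$.

\emph{Part (i).} Rescaling a measure in $\cN$ gives a compactly supported law on $\{\Phi=0\}$ with fitted values $y-M\lambda r^*$. Convolving it with the uniform law on a ball of radius $\beta^{-1/2}$ shows that $\cF^m(\rho)\le D(r^*)+o(1)$. Since $H(\rho)\le\int|\theta|^2\rho+C$, the second moments are bounded, which gives tightness. Then \eqref{eq:id} and \eqref{eq:Phim} give
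\begin{equation}\label{eq:Phi0}
\int\Phi(T_m\theta)\rho(\theta)d\theta\to0 .
\end{equation}
So every accumulation point $\rho_\infty$ is carried by $\{\Phi=0\}$, where $e_{r^*}(u)=0$.

The hyperplanes $u\cdot z_i=0$ divide $\R^{d+1}$ into finitely many relatively open cones. On each of them, $g^*$ agrees with a linear map $G$. If $e_{r^*}$ vanishes at a point of the cone, the form $|u|^2-|Gu|^2$ has a local minimum on the span of the cone. It is then positive semidefinite on this span. Its zeros there form a subspace that $G$ maps isometrically into $\R^K$, so their dimension is at most $k$.

\emph{Part (ii): the data.} Choose $x_1,\dots,x_{d+1}$ so that the dual basis $z_i^*$ of $z_1,\dots,z_{d+1}$ satisfies $z_i^*\cdot z_j^*<0$ for $i\ne j$. A small regular simplex centered at the origin has this property. Place the other inputs in the interior of the simplex, and put $z_i^*=0$ for them. These conditions are open. Define
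\[
P(u)=\sum_iz_i^*(u\cdot z_i)_+,\qquad\kappa(u)=\sum_{i\le d+1}(u\cdot z_i)_-,\qquad V=\{\kappa=0\}.
\]
Then $V$ is the all-active cone, and $(u\cdot z_i)_-\le\kappa(u)$ for every $i$. As $u=P(u)-P(-u)$,
\[
|u|^2-|P(u)|^2=|P(-u)|^2-2P(u)\cdot P(-u)\ge c|u|\kappa(u).
\]

Suppose that $S=\sum_ir_iz_i^\top$ has $k$ singular values equal to one, and let $E$ be its row space. Suppose also that $\sum_i|r_i-Sz_i^*|\le\epsilon$. We have $g_r(u)-SP(u)=\sum_i(r_i-Sz^*_i)(u\cdot z_i)_-$, which has norm at most $\epsilon\kappa(u)$. For small $\epsilon$, it follows that
\[
e_r(u)\ge\dist(P(u),E)^2+c|u|\kappa(u).
\]
Let $\cE=\{(Su,u):u\in E\}$. Since $|u-P(u)|+|g_r(u)-Su|\le C\kappa(u)$, we obtain $r\in\cC$ and
\begin{equation}\label{eq:growth}
\Phi_r(\theta)\ge c\dist(\theta,\cE)^2,\qquad\{\Phi_r=0\}=\{(Su,u):u\in E\cap V\}.
\end{equation}

Fix such a matrix $S_0$ whose row space meets the interior of $V$. Let $\zeta_0$ be the uniform law on a closed ball of this row space inside the interior of $V$, and put $X_0=S_0\int uu^\top d\zeta_0$. This matrix has full rank, so the polar decomposition $X=S\Sigma$ is continuous near $X_0$. For $X$ near $X_0$, a small linear deformation of $\zeta_0$ gives a law $\zeta$ with second moment matrix $\Sigma$. It is uniform on an ellipsoid of $E$ inside the interior of $V$.

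Take $r$ near $(S_0z_i^*)_i$ with $\sum_ir_iz_i^\top=S$, and set $y_i=Xz_i+M\lambda r_i$. The law $\rho^0$ of $(Su,u)$, $u\sim\zeta$, is carried by $\{\Phi_r=0\}$ and has fitted values $Xz_i$. Projecting $|u|^2\zeta$ to the sphere gives an optimal pair, so $r=r^*$.

The triples (inputs, $X$, $r$) obtained in this way form a manifold of dimension $(d+K)M$, since the constraint determines $r_1,\dots,r_{d+1}$. The map from a triple to its data set is continuous. It is injective, because the data determine $r^*$ and then $X$. By invariance of domain, its image is open.

\emph{Part (ii): the neurons.} Let $n=\dim\cE^\perp$. As a trial density, take the product of $\rho^0$ with the uniform law on the ball of radius $\beta^{-1/2}$ in $\cE^\perp$. For large $\beta$, its neurons are all-active, so $\Phi\le C/\beta$ on its support. Its fitted values differ from those of $\rho^0$ by $O(\beta^{-1/2})$. Hence \eqref{eq:id} gives
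\[
\beta\big(\cF^m(\rho)-D(r^*)\big)\le\tfrac n2\log\beta+C .
\]
Let $\rho^\parallel$ and $\rho^\perp$ be the marginals of $\rho$ on $\cE$ and $\cE^\perp$. We use \eqref{eq:id}, \eqref{eq:Phim}, \eqref{eq:growth} and the subadditivity of the entropy, and then compare $\rho^\perp$ with a Gaussian. This gives
\[
\beta\big(\cF^m(\rho)-D(r^*)\big)\ge c\beta\int|\theta|^2\rho^\perp-H(\rho^\perp)-H(\rho^\parallel)-C\ge\tfrac n2\log\beta-H(\rho^\parallel)-C .
\]
Therefore $H(\rho^\parallel)\ge-C$. As the second moments are bounded, the densities $\rho^\parallel$ are uniformly integrable. So $\rho_\infty$ has a density on $\cE$, and $u$ has a density on $E$.

\emph{Part (ii): the predictor.} Suppose that $y_{\beta,m}\to f$ along a sequence, and extract a subsequence with $\rho\to\rho_\infty$. Put $\bar a=S(z_1+\dots+z_{d+1})$. By \eqref{eq:growth}, $\bar a\cdot a>0$ on $\{\Phi=0\}\setminus\{0\}$. By homogeneity, for every $\delta>0$ there is $C_\delta$ with $(\bar a\cdot a)_-|u|\le\delta|\theta|^2+C_\delta\Phi(\theta)$. By \eqref{eq:Phi0}, the neurons with $\bar a\cdot T_ma<0$ do not contribute to $\bar a\cdot f$. The other neurons contribute convex functions. Hence, for a continuous compactly supported cutoff $0\le\chi\le1$, both
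\[
h(x)=\int\chi(\theta)(\bar a\cdot a)(u\cdot z)_+\,d\rho_\infty\qquad\text{and}\qquad\bar a\cdot f-h
\]
are convex. If $f$ were affine on the open cells of a finite hyperplane arrangement, then $h$ would be too, for every $\chi$. The kink of $\rho_\infty$-almost every neuron would then avoid these cells, so $u$ would lie on finitely many lines. This is impossible, because $u$ has a density on $E$ and $k\ge2$. \qed

\section{Curves Inside the Interval}\label{sec:ex}

\subsection{Three Data Points}

Let $K=2$ and $(x_1,x_2,x_3)=(0,1,2)$. Let $f$ be the $C^1$ function that equals $(x\arctan x,\,x-\arctan x)$ on $[0,1]$ and is affine on either side. For any $\lambda>0$, take
\[
y_i=f(x_i)+3\lambda r_i,\qquad r_1=(-\tfrac12,1),\quad r_2=(-1,-2),\quad r_3=(1,1).
\]
The polynomials in \eqref{eq:poly} are
\[
\begin{array}{c|cc}
&x\in[0,1]&x\in[1,2]\\\hline
e_r(1,-x)&0&(x-1)(7-x)\\
e_r(-1,x)&1-x^2/4&-9x^2/4+7x-4
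\end{array}
\]
On the all-active sector, where $b\ge0$ and $2w+b\ge0$, we have $e_r=b(w+3b/4)$. So $r\in\cC$, and the zero set of $e_r$ on the circle is $[0,\pi/4]$. On this arc $g_r=(\cos\phi,\sin\phi)$.

Let $\nu=2\,d\phi$ on $[0,\pi/4]$. The function $f_{g_r\nu}$ vanishes for $x\le0$. By \eqref{eq:second}, its second derivative on $[0,1]$ is $2(1,x)/(1+x^2)^2$. Hence it equals $f$, and $(r,\nu)$ is an optimal pair. All measures in $\cN$ are carried by $[0,\pi/4]$ and have the same mass $\langle r,y-3\lambda r\rangle$. By the Cauchy--Schwarz inequality, $\nu$ is the only maximizer of $\cA$ among them. Theorem \ref{thm:structure} gives $y_\beta\to f$.

The fitted values depend on $\nu$ only through $\int uu^\top d\nu$. By the factorization \eqref{eq:chol}, a network with two neurons also minimizes \eqref{eq:noiseless}. The noise selects the curve instead.

\subsection{A Rotating Target}

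Let $F(x)=(\cos\omega x,\sin\omega x)$ on $[-2,2]$, with $\omega>\pi/2$ and $p=1/4$. A non-zero linear functional of the tangent line at $t$ has the form $h(t)=\mathrm{Re}[(A+Bt)e^{i\omega t}]$, with complex $A,B$ not both zero. It satisfies
\[
h(t-\pi/\omega)+2h(t)+h(t+\pi/\omega)=0 .
\]
If $h\ge0$ on $[-2,2]$, then $h$ would vanish near $0$, and hence identically. So \textbf{A1} holds. The turning speed is $v(x)=\omega(1+x^2)>3/2$, and the integral in Theorem \ref{thm:random}(ii) equals \eqref{eq:omega}.

\section{Comparison with Related Work}\label{sec:comp}

Our starting point is \cite{SKM}, from which we take the idea of reading the shape of the predictor from the Gibbs measure through quadratic polynomials. That paper bounds the curvature from above, using a lower bound on these polynomials which fails for $K\ge2$. We use the exact formula \eqref{eq:nu} and the comparison in Lemma \ref{lem:key}. They identify the curvature of the limit, whether or not it is zero. On the other hand, \cite{SKM} allow $\lambda$ to vanish together with the noise, which we do not.

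For $K=1$, Theorem \ref{thm:multi}(i) is the qualitative form of the collapse onto finitely many directions proved in \cite{LJM}. Part (ii) shows that this collapse, and piecewise affinity, both fail in every input dimension once $K\ge2$.

Problem \eqref{eq:P} is minimum-norm interpolation with penalized biases and a free skip connection. Its solution is unique for one output \cite{BF}. With several outputs and unpenalized biases, it is shown in \cite{NSN} that uniqueness fails only when two consecutive slope changes are aligned. In our notation, this is the measure-zero condition $\alpha_j=0$. Penalizing the biases brings in the open condition $0<\alpha_j<\Delta_j$ of Lemma \ref{lem:two}. Thus penalized biases and multiple outputs each give a unique piecewise linear solution for almost all data, but together they do not.

The dual constraint $\cC$ and the role of the matrices $\int uu^\top d\nu$ on each activation cone are from \cite{SEPP}. The representer theorems of \cite{SEPP,SPLN} provide some minimizer of finite width. Our results concern the minimizer that noisy training selects. Finally, densities of the form $q^{-2}$ are known to solve moment problems with a Hellinger objective \cite{FPR}. Here such an objective is not imposed, and arises as the vanishing-noise limit of the entropy.

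\section{Concluding Remarks}\label{sec:conc}

The bias of noisy SGD towards piecewise linear functions depends on there being a single output. In that case every noiseless minimizer is piecewise linear. With several outputs this is no longer so, and for univariate inputs the noise selects a curve on every interval on which some minimizer has one.

Several questions remain open. Theorem \ref{thm:structure} determines the curved part of the limit, but we have not shown that the atoms are independent of the subsequence. Theorem \ref{thm:random} gives the exact fraction only when $v>3/2$. It does not cover the case $v\equiv1$, noisy labels, or a fixed weight decay with $M\to\infty$. In the examples of Theorem \ref{thm:multi}(ii), the curvature lies outside the convex hull of the inputs, and a full description of the limit for $d\ge2$ is still missing.

\begin{thebibliography}{SEPP21}
\bibitem[Bac17]{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
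\bibitem[BF23]{BF} E. Boursier and N. Flammarion. Penalising the biases in norm regularisation enforces sparsity. \emph{NeurIPS}, 2023. arXiv:2303.01353.
\bibitem[CB18]{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[dDB20]{DB} J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
\bibitem[FPR08]{FPR} A. Ferrante, M. Pavon and F. Ramponi. Hellinger versus Kullback--Leibler multivariable spectrum approximation. \emph{IEEE Trans. Automat. Control}, 53, 2008.
\bibitem[KMP25]{KMP} S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. \emph{ICLR}, 2025. arXiv:2411.07729.
\bibitem[LJM26]{LJM} S. Liang, T. Jacobs and G. Mont\'ufar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.
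\bibitem[MMN18]{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018. arXiv:1804.06561.
\bibitem[NSN24]{NSN} J. Nakhleh, J. Shenouda and R. D. Nowak. The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696, 2024.
\bibitem[PE20]{PE} M. Pilanci and T. Ergen. Neural networks are convex regularizers. \emph{ICML}, 2020.
\bibitem[Pyk65]{Pyke} R. Pyke. Spacings. \emph{J. Roy. Statist. Soc. B}, 27, 1965.
\bibitem[SEPP21]{SEPP} A. Sahiner, T. Ergen, J. Pauly and M. Pilanci. Vector-output ReLU neural network problems are copositive programs. \emph{ICLR}, 2021. arXiv:2012.13329.
\bibitem[SESS19]{SESS} P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? \emph{COLT}, 2019.
\bibitem[SKM22]{SKM} A. Shevchenko, V. Kungurtsev and M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. \emph{JMLR}, 23, 2022. arXiv:2111.02278.
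\bibitem[SPLN24]{SPLN} J. Shenouda, R. Parhi, K. Lee and R. D. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. \emph{JMLR}, 25, 2024.
\end{thebibliography}

\appendix
\section{Technical Results}\label{app}

\subsection{The Gibbs Minimizer}

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
The functions $(u\cdot z_i)_+$ have distinct kinks, so they are linearly independent. Hence $r\mapsto\max_\phi|g_r|$ is a norm, and $\cC$ is its unit ball. For $r$ in the interior of $\cC$, integrating over $a$ and then over $|u|$ gives
\[
Z(r):=\int e^{-\beta\lambda\Phi_r}d\theta=\Big(\frac{2\pi}{\beta\lambda}\Big)^{K/2}\frac1{\beta\lambda}\int_0^{2\pi}\frac{d\phi}{e_r}.
\]
On the boundary of $\cC$, the Lipschitz function $e_r$ has a zero. By Fatou's lemma, $Z(r)\to\infty$ as $r$ approaches the boundary. So $D(r)-\beta^{-1}\log Z(r)$ has an interior maximizer $r_\beta$, and the first-order condition is $Y(\rho_\beta)=y-M\lambda r_\beta$. By \eqref{eq:id},
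\[
\cF(\rho)-\cF(\rho_\beta)=\frac1{2M}|Y(\rho)-Y(\rho_\beta)|^2+\frac1\beta\mathrm{KL}(\rho\,\|\,\rho_\beta).
\]
Thus $\rho_\beta$ is the unique minimizer. Formula \eqref{eq:nu} follows from $\mathbb E[a\mid u]=g_\beta(u)$ and $\int_0^\infty t^3e^{-st^2/2}dt=2/s^2$.

For the last claim, let $\tilde\rho_m\propto\exp(-\beta\lambda\Phi^m_{r_\beta})$. With $\gamma=\max_\phi|g_\beta|<1$, we have
\[
\Phi^m_{r_\beta}(\theta)\ge\tfrac12(1-\gamma)|\theta|^2-C|\theta|/m ,
\]
and $\Phi^m_{r_\beta}\to\Phi_{r_\beta}$ pointwise. So $\tilde\rho_m\to\rho_\beta$ under a common Gaussian bound, and $Y^m(\tilde\rho_m)\to Y(\rho_\beta)$. Inserting \eqref{eq:id} into the inequality $\cF^m(\rho_{\beta,m})\le\cF^m(\tilde\rho_m)$ gives
\[
\frac1\beta\mathrm{KL}(\rho_{\beta,m}\|\tilde\rho_m)\le\frac1{2M}|Y^m(\tilde\rho_m)-Y(\rho_\beta)|^2\to0 .
\]
By Pinsker's inequality, $\rho_{\beta,m}\to\rho_\beta$ in $L^1$. For a small fixed $\delta>0$, the entropy inequality gives
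\[
\delta\int_{|\theta|>R}|\theta|^2\rho_{\beta,m}\le\mathrm{KL}(\rho_{\beta,m}\|\tilde\rho_m)+\log\int e^{\delta|\theta|^2\mathbf 1\{|\theta|>R\}}\tilde\rho_m .
\]
The right-hand side vanishes as $m\to\infty$ and then $R\to\infty$. For fixed $x$, we have $\sigma_m\to\sigma$ locally uniformly in $\theta$, and $|\sigma_m|\le C(1+|\theta|^2)$. Hence $y_{\beta,m}(x)\to y_\beta(x)$.
\end{proof}

\subsection{Optimality Conditions}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The set $\cC$ is the polar of the compact convex symmetric set $\mathcal B=\{Y(\mu):\|\mu\|\le1\}$. Let $r^*$ be the unique maximizer of $D$ on $\cC$, and put $Y^*=y-M\lambda r^*$ and $t=\langle r^*,Y^*\rangle$. The first-order condition says that $\langle r,Y^*\rangle\le t$ for all $r\in\cC$. By the bipolar theorem, $Y^*\in t\mathcal B$. So $Y^*=Y(\mu)$ for some $\mu$ with $\|\mu\|\le t=\int g^*\cdot d\mu$. This forces $\mu=g^*|\mu|$, and $(r^*,|\mu|)$ is an optimal pair.

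For every $r\in\cC$ and every $\mu$, the objective in \eqref{eq:noiseless} equals
\[
D(r)+\frac1{2M}|Y(\mu)-y+M\lambda r|^2+\lambda\Big(\|\mu\|-\int g_r\cdot d\mu\Big).
\]
This is at least $D(r)$, with equality if and only if $\mu=g_r\nu$ for an optimal pair $(r,\nu)$. Hence the first component of any optimal pair maximizes $D$, and the remaining claims follow.
\end{proof}

\subsection{Spacings}

\begin{lemma}[Law of large numbers for spacings]\label{lem:spacings}
Under \textbf{A1}, the empirical distribution over $j$ of $\big(x_j,(\Delta_{j+l}/\Delta_j)_{|l|\le2}\big)$ converges weakly, in probability, to the law of $\big(X,(E_l/E_0)_{|l|\le2}\big)$. Here $X\sim p$, the $E_l$ are standard exponentials, and all these variables are independent.
\end{lemma}

\begin{proof}
Uniform order statistics are normalized partial sums of independent standard exponentials $E_j$ \cite{Pyke}. Let $\tilde p$ be the density of $\arctan X$, which is continuous and positive. By the mean value theorem, $\Delta_j=(1+o(1))E_j/(M\tilde p(\phi_j))$ uniformly in $j$. Hence $\Delta_{j+l}/\Delta_j=(1+o(1))E_{j+l}/E_j$. Moreover, $x_j$ is uniformly close to the $j/M$ quantile of $p$. The claim follows from the law of large numbers for the $4$-dependent sequence $(E_{j-2},\dots,E_{j+2})$, applied on blocks of indices of length proportional to $M$.
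\end{proof}

\end{document}
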